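\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\odim}[1]{\operatorname{odim}_{\textup{FS}}^{(#1)}}
\newcommand{\oDim}[1]{\operatorname{oDim}_{\textup{FS}}^{(#1)}}
\newcommand{\adim}[1]{\operatorname{adim}_{\textup{FS}}^{(#1)}}
\newcommand{\aDim}[1]{\operatorname{aDim}_{\textup{FS}}^{(#1)}}
\newcommand{\dimFS}{\operatorname{dim}_{\textup{FS}}}
\newcommand{\DimFS}{\operatorname{Dim}_{\textup{FS}}}
\newcommand{\lr}{\underline{\rho}}
\newcommand{\ur}{\overline{\rho}}
\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\disc}{disc}

\title{Adaptive Multi-Head Finite-State Gamblers under Tampering}
\author{Claude}
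\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The trailing heads of a multi-head finite-state gambler move either \emph{obliviously}, on a fixed schedule, or \emph{adaptively}, in response to the data. Adaptive gamblers predict some sequences better than oblivious ones, but the gamblers used to prove this can be derailed forever by one altered symbol. We ask whether the advantage of adaptivity can survive an adversary who knows the gambler and alters a set of symbols of density zero. With two heads it never can: for every sequence $S$, the adaptive two-head predimension of the set of all such alterations equals the oblivious two-head predimension of $S$, and likewise for strong predimensions. With four or more heads it can, and it can be worth exponentially many oblivious heads. For each $h\geq4$ and $\varepsilon>0$, we construct a binary sequence whose alterations, even up to a small positive density, form a set of adaptive $h$-head strong predimension at most $\varepsilon$, while its oblivious predimension with $k$ trailing heads is at least $1-k/2^{h-2}-\varepsilon$ for every $k$. The three-head case remains open.
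\end{abstract}

\section{Introduction}

This paper asks whether adaptive head movement still helps a finite-state gambler when an adversary tampers with a vanishing fraction of the data, and it shows that the answer depends on the number of heads.

The finite-state dimension~\cite{DLLM04} and strong dimension~\cite{AHLM07} of a sequence measure how poorly a finite automaton fares when betting on its symbols. Huang, Li, Lutz, and Lutz~\cite{HLLL} gave the automaton one-way trailing heads that revisit earlier symbols on an oblivious schedule, and they defined the corresponding $h$-head predimensions of sequences and of sets. Cruz, Glashausser, Li, and Lutz~\cite{CGLL} let the data direct the trailing heads. They proved, for every $h\geq2$, that this lowers the $h$-head predimension of some sequence. Cruz, Glashausser, and Lutz~\cite{CGL} then found a sequence on which two-head adaptive gamblers beat all oblivious gamblers, with any number of heads, by a margin exceeding $0.3$.

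Both separations use gamblers that trust their input completely. The gambler of~\cite{CGLL} changes mode at each occurrence of a rare marker, so a spurious marker leaves it in the wrong mode forever. The gambler of~\cite{CGL} stores a running count of ones in the position of its trailing head, so a flipped bit can displace that head forever. Dimension notions are usually insensitive to such changes. Constructive dimension, for example, takes the same value on any two sequences that are \emph{coarsely similar}, meaning that they differ on a set of density zero; see Greenberg, Miller, Shen, and Westrick~\cite{GMSW}. The same holds for the oblivious predimensions (Lemma~\ref{lem:invariant}). It is therefore natural to ask whether a more careful adaptive gambler could recover from errors and keep its advantage. We formalize this by considering the adaptive predimensions of the class $[S]$ of all sequences coarsely similar to $S$. One gambler must succeed on the whole class, so the tampering may depend on the gambler.

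Our first main result (Theorem~\ref{thm:two}) is that with two heads, no advantage survives. For every sequence $S$,
\[\adim2([S])=\odim2(S)\quad\text{and}\quad\aDim2([S])=\oDim2(S).\]
For the strong predimension, a single member of $[S]$ defeats all two-head gamblers at once. In particular, every sequence exhibiting the separation of~\cite{CGL} is coarsely similar to one that does not. The difficulty is that a displaced head need not stay displaced. The gambler can compare the symbols under its heads and search for the correct alignment, and $S$ may contain hints that guide this search at every scale. We show that an adversary can nevertheless steer the gambler away from useful alignments at vanishing cost, unless it can make the gambler move essentially obliviously.

Our second main result (Theorem~\ref{thm:many}) is that with four or more heads, an advantage can survive. For every $h\geq4$ and $\varepsilon>0$, there is a binary sequence $X$ such that
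\[\aDim h([X])\leq\varepsilon\quad\text{and}\quad\odim{k+1}(X)\geq1-\frac{k}{2^{h-2}}-\varepsilon\quad\text{for all }k\in\N.\]
The upper bound tolerates tampering at a small positive rate that depends on $h$ and $\varepsilon$. With equally many heads on both sides, the gap is nearly $1/4$ for $h=4$ and approaches $1$ as $h$ grows. The construction rests on a fact that no adversary can falsify: two heads that read different symbols are in different places. Using distances between heads as counters is classical, and Smith~\cite{Smith} runs heads together until they disagree in order to predict uncorrupted infinite words. We use disagreement to build counters that tampering can disturb but cannot push out of range.

Sections~\ref{sec:gamblers} and~\ref{sec:prelim} give definitions and standard tools. Section~\ref{sec:walk} proves a steering lemma for abstract walks, which Section~\ref{sec:two} applies to two-head gamblers. Section~\ref{sec:seq} defines the sequences for the second result, whose adaptive and oblivious bounds are proved in Sections~\ref{sec:ub} and~\ref{sec:lb}. Section~\ref{sec:conc} lists open questions.

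\section{Gamblers, Predimensions, and Tampering}\label{sec:gamblers}

\subsection{Multi-Head Finite-State Gamblers}

Alphabets are finite and have at least two symbols, indices start at $0$, and logarithms are binary. We write $S[m..n]$ for $S[m]\cdots S[n]$.

\begin{definition}[\cite{CGLL,HLLL}]
An \emph{adaptive $h$-head finite-state gambler} ($h$-FSG) over $\Sigma$ has a finite state set $Q$, an initial state $q_0$, a transition function $Q\times\Sigma^h\to Q\times\{0,1\}^{h-1}$, and a betting function $\beta$ that assigns to each state a rational probability distribution on $\Sigma$. It is \emph{oblivious} if each state is a pair consisting of a \emph{clock} and a \emph{memory}, where the clock evolves independently of the input and the memory, and alone determines the $\{0,1\}^{h-1}$ component of each transition.
\end{definition}

All heads start at position $0$ of the input $S$. At time $n$, the gambler is in a state $q_n$ with its \emph{leading head} at position $n$. It bets $\beta(q_n)$ on $S[n]$ and then applies the transition function to the symbols under its heads. This gives $q_{n+1}$ and specifies which of the $h-1$ \emph{trailing heads} advance by one position. Each trailing head of an oblivious gambler has a \emph{speed} $s$, meaning that its position at time $n$ is $sn+O(1)$~\cite{HLLL}.

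\subsection{Losses and Predimensions}

The \emph{loss} of a gambler $G$ at time $t$ is $-\log\beta(q_t)(S[t])\in[0,\infty]$. Let $\ell_G(S,n)$ be its total loss at times $t<n$, and let
\[\lr_G(S)=\liminf_{n\to\infty}\frac{\ell_G(S,n)}{n\log|\Sigma|},\qquad\ur_G(S)=\limsup_{n\to\infty}\frac{\ell_G(S,n)}{n\log|\Sigma|}.\]

\begin{definition}
The \emph{adaptive $h$-head predimension} and \emph{strong predimension} of a nonempty set $E\subseteq\Sigma^\omega$ are
\[\adim h(E)=\inf_G\sup_{S\in E}\lr_G(S)\quad\text{and}\quad\aDim h(E)=\inf_G\sup_{S\in E}\ur_G(S),\]
where $G$ ranges over $h$-FSGs. Restricting to oblivious $G$ defines $\odim h(E)$ and $\oDim h(E)$. A sequence is identified with its singleton, and the case $h=1$ gives $\dimFS$ and $\DimFS$.
\end{definition}

With unit initial capital, the $s$-gale of $G$ has value $|\Sigma|^{sn}2^{-\ell_G(S,n)}$ on $S[0..n-1]$. These definitions therefore agree with the gale definitions in~\cite{CGLL,HLLL}.

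\subsection{Tampering}

Let $\diff_n(S,S')$ be the number of $i<n$ with $S[i]\neq S'[i]$, and define
\[[S]_\theta=\Big\{S'\in\Sigma^\omega\;\Big|\;\limsup_{n\to\infty}\diff_n(S,S')/n\leq\theta\Big\},\qquad[S]=[S]_0.\]

\begin{lemma}\label{lem:invariant}
For all $h$ and $S$, we have $\odim h([S])=\odim h(S)$ and $\oDim h([S])=\oDim h(S)$. In particular, coarsely similar sequences have the same oblivious predimensions.
\end{lemma}
\begin{proof}
Let $G$ be an oblivious $h$-FSG with $m$ memory values. A head of speed $0$ eventually stops, and we may assume that $G$ then ignores it, having the relevant symbol of $S$ built in. Let $G'$ move its heads as $G$ does. At the start of each block of $L$ steps, $G'$ divides its capital equally among the uniform bettor and $m$ copies of $G$, one started from each memory value. The resulting bets are rational and depend only on the clock and the readings in the current block, so $G'$ is an oblivious $h$-FSG. Its loss on a block exceeds that of the best of these bettors by at most $\log(m+1)$.

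If $S'\in[S]$, then heads of positive speed read altered symbols in only $o(n)$ of the blocks before time $n$. Hence $\ell_{G'}(S',n)\leq\ell_G(S,n)+(n/L)\log(m+1)+o(n)$. Letting $L\to\infty$ bounds the predimensions of $[S]$ by those of $S$. The reverse inequalities hold because $S\in[S]$.
\end{proof}

\section{Information-Theoretic Preliminaries}\label{sec:prelim}

\subsection{Kolmogorov Complexity}

We write $K(w\mid v)$ for conditional prefix complexity, and $K(w)$ when $v$ is empty. We use the Kraft inequality $\sum_w2^{-K(w\mid v)}\leq1$ and the coding bound: if $p(w\mid v)\geq0$ is computable and $\sum_wp(w\mid v)\leq1$ for all $v$, then $K(w\mid v)\leq-\log p(w\mid v)+O(1)$. See~\cite{LV}.

The next lemma is a form of the known connection between finite-state dimension and sums of complexities of short strings; compare Kozachinskiy and Shen~\cite{KS}.

\begin{lemma}\label{lem:factor}
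Fix $S$ and $T\geq1$. Let $\kappa_T(n)$ be the minimum of $\sum_iK(w_i)$ over all factorizations $S[0..n-1]=w_1w_2\cdots$ into strings of length at most $T$. Then
\[\liminf_{n\to\infty}\frac{\kappa_T(n)}{n\log|\Sigma|}\geq\dimFS(S)\quad\text{and}\quad\limsup_{n\to\infty}\frac{\kappa_T(n)}{n\log|\Sigma|}\geq\DimFS(S).\]
\end{lemma}
\begin{proof}
Let the one-head gambler $G$ bet on consecutive blocks $z\in\Sigma^L$ with probabilities proportional to $2^{-K(z)}$, so that it loses at most $K(z)$ on $z$. Given a factorization, a block is described by the number of factors lying inside it, shortest programs for those factors, and fewer than $2T$ other symbols. Thus $\ell_G(S,n)\leq\kappa_T(n)+O((T+\log L)n/L)+O(L)$. Let $L\to\infty$.
\end{proof}

\subsection{Generic Sequences}

A sequence $x\in\Gamma^\omega$ is \emph{generic} for a shift-invariant probability measure $\mu$ if every string $z$ occurs in $x$ with limiting frequency $\mu(z)$, the measure of the sequences that begin with $z$. We use three standard facts; see Shields~\cite{Shields}. Here $\mu$ is ergodic with entropy rate $H$.
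\begin{itemize}
\item[(E1)] Under any shift-invariant probability measure, almost every sequence is generic for some ergodic measure (ergodic decomposition).
\item[(E2)] For $\mu$-almost every $y$, we have $-\log\mu(y[0..k-1])=Hk+o(k)$ (Shannon--McMillan--Breiman).
\item[(E3)] If $x$ is generic for $\mu$, then $K(x[0..k-1])\leq Hk+o(k)$ (block coding).
\end{itemize}

An \emph{$r$-interval} is a set of integers of the form $[ar,(a+1)r)$ with $a\in\N$. For such an interval $I$, let $\disc_m(I)$ be the $\ell^1$ distance between the distribution that $\mu$ induces on $\Gamma^m$ and the distribution of $x[k..k+m-1]$ for uniform $k\in I$.

\begin{observation}\label{obs:disc}
Let $x$ be generic for an ergodic $\mu$, and fix $m$. The limit superior, as $n\to\infty$, of the average of $\disc_m$ over the first $n$ $r$-intervals tends to $0$ as $r\to\infty$.
\end{observation}
\begin{proof}
Fix $z\in\Gamma^m$. Let $\psi_s(k)$ be the absolute difference between $\mu(z)$ and the fraction of positions in $[k,k+s)$ at which $z$ starts. By genericity the mean of $\psi_s$ over $\N$ exists, and by the ergodic theorem it tends to $0$ as $s\to\infty$. The contribution of $z$ to $\disc_m(I)$ is at most $2s/r$ plus the mean of $\psi_s$ over $I$. Sum over $z$, and let $r\to\infty$ and then $s\to\infty$.
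\end{proof}

\section{Steering a Walk Away from Side Information}\label{sec:walk}

In this section we study a game that abstracts a two-head gambler as seen from its trailing head. In move $j$, the trailing head crosses a string $v_j$ while the leading head advances by an amount that depends on what it reads. The adversary wants the text under the leading head to be complex given $v_j$. For a price, it may replace that text and nudge the leading head by one position.

Fix an alphabet $\Gamma$, an integer $D\geq3$, a price $\Lambda>0$, and $\varepsilon>0$.

\begin{definition}
A \emph{course} is a sequence $(\Delta_j,v_j)_{j\in\N}$, where $\Delta_j:\Gamma^D\to\{2,\ldots,D-1\}$ and $v_j$ is a string. A \emph{walk} on $x\in\Gamma^\omega$ along this course is a finite sequence of positions $k_0<k_1<\cdots$ in which each move is assigned one of two types.
\begin{itemize}
\item An \emph{honest} move has $k_{j+1}-k_j=\Delta_j(x[k_j..k_j+D-1])$ and scores $K(x[k_j..k_{j+1}-1]\mid v_j)$.
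\item A \emph{forged} move has $k_{j+1}-k_j=\Delta_j(z)+e$ for some $z\in\Gamma^D$ and $e\in\{-1,0,1\}$, and scores $-\Lambda$.
\end{itemize}
Position $k$ of $x$ is \emph{$T$-safe} if, along every course, there is a walk from $k$ to some $k'\in(k,k+T]$ with total score at least $K(x[k..k'-1])-\varepsilon(k'-k)$.
\end{definition}

A course may be tailored to $x$. For instance, the $v_j$ may be consecutive pieces of $x$, and the $\Delta_j$ may try to pull the walk into alignment with them. The following lemma says that this fails, however high the price of forging is.

\begin{lemma}\label{lem:steer}
For every $x\in\Gamma^\omega$, the upper density of the positions that are not $T$-safe tends to $0$ as $T\to\infty$.
\end{lemma}

We first treat generic sequences. The best attainable score is a Lipschitz function of the starting position, so at a suitable scale it is nearly linear in most places. Where it is linear, only the mean displacement of the walk matters, and genericity makes that mean nearly the same in most places. We can therefore average over a wide band of starting positions moving in parallel. The scale is found by the energy increment argument familiar from regularity lemmas~\cite{Tao}.

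\begin{lemma}\label{lem:generic}
If $x$ is generic for an ergodic measure $\mu$, then position $0$ of $x$ is $T$-safe for some $T$.
\end{lemma}
\begin{proof}
Implied constants in this proof depend only on $\Gamma$, $D$, and $\Lambda$. Let $H$ be the entropy rate of $\mu$. The \emph{gain} of a walk is its score minus $H$ times its displacement, so each move contributes $O(1)$ in absolute value. Given a course and a horizon $J$, let $W_j(k)$ be the largest gain of a walk on $x$ that starts at $k$ and makes moves $j,\ldots,J-1$. Thus $W_J=0$. We will show that for every $\eta\in(0,1)$, every sufficiently large $J$, and every course,
\begin{equation}\label{eq:goal}
W_0(0)\geq-O(\eta J).
\end{equation}
A walk of $J$ moves has displacement between $J$ and $DJ$. So for small $\eta$ and large $J$, \eqref{eq:goal} and (E3) imply that position $0$ is $DJ$-safe.

\emph{The Lipschitz bound.} Given a walk from $k$, a walk from an adjacent position can imitate its forged moves until its first honest move, replace that move with a forged move to the same endpoint, and coincide with it afterward. Hence
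\begin{equation}\label{eq:lip}
p_j(k):=W_j(k+1)-W_j(k)=O(1).
\end{equation}

\emph{Honest walks on random sequences.} Let $y$ have distribution $\mu$, and consider $L$ consecutive honest moves of any course, started at position $0$ of $y$. They depend only on $y[0..DL-1]$, and they cut a prefix $w$ of $y$ into strings $w_1,\ldots,w_L$. Let $Y$ be their score. A given tuple $(w_1,\ldots,w_L)$ arises with probability at most $\mu(w_1\cdots w_L)$, so the Kraft inequality gives $\mathbb E[2^{-Y}/\mu(w)]\leq1$. By Jensen's inequality, $\mathbb E[Y]\geq\mathbb E[-\log\mu(w)]$. The expected gain is therefore at least
\[-\mathbb E\Big[\max_{L\leq k\leq DL}\big(Hk+\log\mu(y[0..k-1])\big)^+\Big].\]
This bound does not depend on the course, and it is $-o(L)$ by (E2) and bounded convergence.

\emph{Choosing a scale.} Let $M=\lceil\eta^{-4}\rceil$ and $r_1=1$. For $i=1,\ldots,M$, choose an integer $L_i\geq r_i/\eta$ so large that the expected gain above is at least $-\eta L_i$. Then use Observation~\ref{obs:disc} to choose a multiple $r_{i+1}\geq L_i/\eta$ of $r_i$ such that the averages of $\disc_{DL_i}$ over initial runs of $r_{i+1}$-intervals are eventually below $\eta^2$. None of these choices depends on the course. Let $J$ be large, and let $N$ be the least multiple of $r_{M+1}$ with $N\geq2DJ$.

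Now fix a course, and regard $p$ as a function on $\{0,\ldots,J\}\times[0,N)$. Let $A_i$ be the operator that averages over $r_i$-intervals in the variable $k$. These are nested orthogonal projections, so the mean squares of the functions $A_ip-A_{i+1}p$ sum to $O(1)$, by~\eqref{eq:lip}. For some $i\leq M$, the function $\xi=|A_ip-A_{i+1}p|$ thus has mean $O(\eta^2)$. Put $L=L_i$ and $r=r_{i+1}$. By averaging, choose $j_0\in[0,L)$ so that the times $j_t=j_0+tL\leq J$ satisfy
\begin{equation}\label{eq:energy}
\sum_t\sum_{k<N}\xi_{j_t}(k)=O(\eta^2J^2/L).
\end{equation}

\emph{Replacing displacements by their mean.} Suppose $j_{t+1}\leq J$. Let $f(k)$ and $u(k)$ be the gain and displacement of the honest moves $j_t,\ldots,j_{t+1}-1$ from position $k$. Both are $O(L)$ and are functions of $x[k..k+DL-1]$. Let $\bar u_t$ be the integer part of the $\mu$-expectation of the displacement. We have
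\begin{equation}\label{eq:dp}
W_{j_t}(k)\geq f(k)+W_{j_{t+1}}(k+u(k)).
\end{equation}
Let $I\subseteq[0,N)$ be an $r$-interval, write $\disc(I)=\disc_{DL}(I)$, and let $\bar p=O(1)$ be the mean of $p_{j_{t+1}}$ on $I$. Replacing $p$ by $A_ip$ changes a sum over consecutive positions by $O(r_i)$. So whenever $k,k+DL\in I$,
\[W_{j_{t+1}}(k+u(k))-W_{j_{t+1}}(k+\bar u_t)=(u(k)-\bar u_t)\bar p+O\Big(r_i+\sum_{k\leq k'<k+DL}\xi_{j_{t+1}}(k')\Big).\]
For the at most $DL$ remaining $k\in I$, the same formula holds with error $O(L)$. Also,
\[\Big|\sum_{k\in I}(u(k)-\bar u_t)\Big|\leq r+O(Lr\disc(I)),\qquad\sum_{k\in I}f(k)\geq-\eta Lr-O(Lr\disc(I)).\]
Summing~\eqref{eq:dp} over $I$ and using $1\leq r_i\leq\eta L$ and $L\leq\eta r$, we obtain
\begin{equation}\label{eq:interval}
\sum_{k\in I}\big(W_{j_t}(k)-W_{j_{t+1}}(k+\bar u_t)\big)\geq-O(L)\Big(\eta r+r\disc(I)+\sum_{k\in I}\xi_{j_{t+1}}(k)\Big).
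\end{equation}

\emph{Summing over a band.} Let $V_0=[0,\lceil\eta J\rceil)$, $V_{t+1}=V_t+\bar u_t$, and $\Psi_t=\sum_{k\in V_t}W_{j_t}(k)$. Each $V_t$ lies in $[0,N)$ and consists of $r$-intervals and at most $2r$ other points. At each of those points, the summand on the left of~\eqref{eq:interval} is at least $-O(L)$, by~\eqref{eq:lip} and~\eqref{eq:dp}. Therefore
\[\Psi_t-\Psi_{t+1}\geq-O(L)\Big(\eta^2J+r+\eta^2N+\sum_{k<N}\xi_{j_{t+1}}(k)\Big).\]
There are at most $J/L$ such inequalities, and the last $\Psi_t$ is at least $-O(L\eta J)$. Adding them and using~\eqref{eq:energy} gives $\Psi_0\geq-O(\eta^2J^2)$ for large $J$. Hence $W_{j_0}(k)\geq-O(\eta J)$ for some $k\in V_0$. The first $j_0$ honest moves from position $0$ gain at least $-O(L)$ and end within $O(\eta J)$ of this $k$, so~\eqref{eq:lip} yields~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Let $U_T$ be the set of sequences in which position $0$ is not $T$-safe. These sets decrease with $T$, and they are clopen because membership depends only on the first $T+D$ symbols. If the lemma fails, there are $\alpha>0$ and $n_T\geq T$ such that the empirical measure $\nu_T$ of the first $n_T$ shifts of $x$ satisfies $\nu_T(U_T)\geq\alpha$. Any weak limit point $\nu$ of these measures is shift-invariant and has $\nu(U_T)\geq\alpha$ for all $T$. Then $\nu(\bigcap_TU_T)\geq\alpha$, contradicting (E1) and Lemma~\ref{lem:generic}.
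\end{proof}

\section{Collapse of Adaptive Two-Head Predimensions}\label{sec:two}

We now prove that tampering removes the entire advantage of an adaptive two-head gambler.

\begin{theorem}\label{thm:two}
For every alphabet $\Sigma$ and every $S\in\Sigma^\omega$,
\[\adim2([S])=\odim2(S)\quad\text{and}\quad\aDim2([S])=\oDim2(S).\]
Moreover, some $S'\in[S]$ satisfies $\aDim2(S')=\oDim2(S')$.
\end{theorem}

The theorem follows from an attack on one gambler at a time.

\begin{lemma}\label{lem:jam}
For every $2$-FSG $G$, sequence $S$, and $\theta>0$, there is an $S'\in[S]$ such that $\diff_n(S,S')\leq\theta n$ for all $n$ and
\begin{equation}\label{eq:jam}
\lr_G(S')\geq\odim2(S),\qquad\ur_G(S')\geq\oDim2(S).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Lemmas~\ref{lem:invariant} and~\ref{lem:jam} give the two equalities. The class $[S]$ is complete under the metric $\sup_{n\geq1}\diff_n(\cdot,\cdot)/n$. For each $G$, the set of $S'\in[S]$ with $\ur_G(S')\geq\oDim2(S)$ is a $G_\delta$ set, since each $\ell_G(\cdot,n)$ is locally constant. It is dense, by Lemma~\ref{lem:jam} applied to each member of $[S]$ and Lemma~\ref{lem:invariant}. There are countably many gamblers, so the Baire category theorem gives an $S'$ in all of these sets. It satisfies $\aDim2(S')\geq\oDim2(S)=\oDim2(S')\geq\aDim2(S')$.
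\end{proof}

The rest of this section proves Lemma~\ref{lem:jam}. Implied constants depend only on $G$. We write $S'$ from left to right, and to \emph{copy} means to write the symbols that $S$ has in the same positions. The \emph{lag} is the distance between the two heads; it never decreases.

\subsection{The Movement Graph}

\begin{observation}\label{obs:linear}
Suppose $S'\in[S]$ and, for some rational $s\in[0,1]$ and integer $b$, the trailing head of $G$ on $S'$ is within $b$ of $sn$ at every time $n$. Then~\eqref{eq:jam} holds.
\end{observation}
\begin{proof}
An oblivious head can be at position $\min\{n,\lfloor sn\rfloor+b\}$ at time $n$. The trailing head of $G$ is then between $0$ and $2b$ positions behind it. By remembering that distance, the last $2b$ symbols passed, and the state of $G$, an oblivious $2$-FSG makes the same bets as $G$ on $S'$. Apply Lemma~\ref{lem:invariant}.
\end{proof}

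Form a directed graph on $Q\cup\{\bot\}$ whose edges have a \emph{trailing label} $a\in\Sigma$ and a \emph{leading label} $w\in\Sigma^*$. Suppose $G$ starts in state $q$ with $a$ under its trailing head, and its leading head reads $w$. If the trailing head moves in the last of these steps and in no earlier one, we include an edge from $q$ to the resulting state. If the trailing head has not moved and no continuation of $w$ would move it, we include an edge from $q$ to $\bot$. The vertex $\bot$ has a loop with empty leading label for each $a$.

Labels of paths are formed by concatenation. A \emph{$y$-path} is a path with trailing label $y$, and the \emph{duration} of a path is the length of its leading label. Every vertex has a $y$-path for every $y$. Two paths are \emph{parallel} if they have the same start, end, and trailing label. A \emph{terminal component} is a strongly connected component with no outgoing edge.

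There is a string $v$ such that every vertex has a $v$-path ending in a terminal component. To build it, treat the vertices one at a time: follow any path from the next vertex with the trailing label built so far, and append the trailing label of a path from its end to a terminal component.

The next lemma lets the adversary erase the influence of the leading head on the state. Its proof is a minimal-rank argument of the kind used for synchronizing automata.

\begin{lemma}\label{lem:sync}
For each terminal component $C$, there are a string $u$ and a chosen $u$-path from each $q\in C$, ending at a state $\tau(q)$, with the following property. If two paths from the same state of $\tau(C)$ have the same trailing label and end at $q'$ and $q''$, then $\tau(q')=\tau(q'')$.
\end{lemma}
\begin{proof}
Choose $u$ and the paths to minimize $|\tau(C)|$. Given two $y$-paths from $q\in\tau(C)$, fix a $y$-path from each other state of $\tau(C)$. With either choice at $q$, following these paths and then applying $\tau$ permutes $\tau(C)$, since otherwise $uyu$ would give a smaller image. Two permutations that agree away from $q$ also agree at $q$.
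\end{proof}

We begin $S'$ by copying until the time and the lag are as large as the argument below requires. We then write $v$, copy until the trailing head arrives at this occurrence of $v$, and write the leading label of a $v$-path into a terminal component $C$. In the same way, we write $u$ and lead $G$ along the chosen $u$-path. If one of these waits never ends, or if $C=\{\bot\}$, we copy forever. The lag or the trailing position is then bounded, and Observation~\ref{obs:linear} applies. Only $O(1)$ symbols have been changed, all after a long initial stretch, so Lemma~\ref{lem:jam} holds in this event.

Otherwise, the trailing head has just arrived at a position $m_*$, at a time $n_*$, in a state $q_*\in\tau(C)$. The rest of the run follows edges of $C$. No edge leads from $C$ to $\bot$, so at every later moment there is a nonempty string of length at most $|Q|$ that makes the trailing head move. We fix such a string for each pair of state and trailing symbol that has one. All other auxiliary strings and paths are likewise fixed in advance, for each of the finitely many components and states that might arise.

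\subsection{Realizing Walks by Tampering}

In each of two cases we will define an integer $d\geq1$. We let $\Gamma=\Sigma^d$ and let $x$ be $S$ read as a sequence over $\Gamma$. A string over $\Gamma$ is identified with the string over $\Sigma$ that it spells, and $|w|$ denotes length over $\Sigma$. Let $R$ be a large integer, which may be increased from time to time, and let $D=5R^2$. We divide the text ahead of the trailing head into \emph{cells}. The head will arrive at cell $j$ at a time $n_j+O(1)$, and the positions $k_j=\lfloor n_j/d\rfloor$ will form a walk on $x$ of our choosing.

\medskip
\emph{Case 1: Some two parallel paths in $C$ have different durations.} Here we steer by writing under the leading head. Let $d$ be the greatest common divisor of all differences between durations of parallel paths in $C$. By B\'ezout's identity and strong connectivity, we can chain parallel pairs to obtain, from any state of $C$, a pair whose durations differ by exactly $d$. Chaining two such pairs gives three parallel paths with durations of the form $t-d$, $t$, $t+d$. Treating the states one at a time, as for $v$, gives a single trailing label $g'$ that admits such a triple from every state of $C$. Extend each triple by the chosen $u$-path and let $g=g'u$. We call the three resulting $g$-paths \emph{options} $-1$, $0$, and $1$.

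The next cell is the shortest string that starts at the trailing head and has the form $yg$ with $|y|\geq R$. To cross it with a given \emph{source} text and option, we repeat the following three actions.
\begin{enumerate}
\item Write $g$.
\item Write the symbols that the source has in the next $R$ positions.
\item Write the fixed string that makes the trailing head move.
\end{enumerate}
We break off as soon as the trailing head arrives at the cell's final $g$, and we then write the leading label of the option.

Each crossing starts by writing a complete $g$. Complete copies of $g$ therefore occur with gaps at most $R+O(1)$ in everything this procedure writes. To get started, we run it once with source $S$ and option $0$, treating the first $g$ it writes as the end of the current cell. From then on, all text between the heads has been written by the procedure, and each cell is entered in a state of $\tau(C)$. If the lag is at least $3RT$, then the next $T$ cells $v_0,\ldots,v_{T-1}$ have already been written and have lengths between $R$ and $3R$. Each repetition of the three actions moves the trailing head, so each crossing takes between $R$ and $4R^2$ steps.

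Let $n_j$ be the time of arrival at $v_j$. By Lemma~\ref{lem:sync}, the state at time $n_j$ does not depend on the sources and options used for $v_0,\ldots,v_{j-1}$. The corresponding paths are thus parallel, so $n_j\bmod d$ does not depend on them either. For $z\in\Gamma^D$, we may therefore define $\Delta_j(z)$ as the value of $k_{j+1}-k_j$ when $v_j$ is crossed with option $0$ and with source $z$ placed at position $dk_j$. For large $R$ it lies in $\{2,\ldots,D-1\}$. Using option $e$ instead adds $e$ to it. Hence every walk of at most $T$ moves along $(\Delta_j,v_j)$ can be realized, with honest moves using source $S$ and option $0$.

A forged move changes at most $dD$ symbols. An honest move changes an $O(1/R)$ fraction of the symbols it writes. It also increases the lag, since option $-1$ would have crossed the same cell in fewer steps.

\medskip
\emph{Case 2: Parallel paths in $C$ always have equal durations.} Here we steer through the text that the trailing head will read. Two paths from $q_*$ with the same trailing label become parallel when extended by the chosen $u$-paths, so their durations differ by $O(1)$. Keep one edge for each $q\in C$ and $a\in\Sigma$, obtaining a deterministic automaton $\mathcal A$. The \emph{nominal time} of a position $m\geq m_*$ is $n_*$ plus the duration of the $S'[m_*..m-1]$-path of $\mathcal A$ from $q_*$. However $S'$ is continued, the trailing head arrives at $m$ within $O(1)$ of this time. (It cannot wait forever, since a long wait could be completed to a path of excessive duration.)

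Write a string of length $O(1)$ that takes $\mathcal A$ to a state $p$ in one of its own terminal components. Suppose all nonempty closed paths of $\mathcal A$ at $p$ have the same ratio $s$ of trailing length to duration. Every path from $p$ can be closed with $O(1)$ further edges, so the nominal time of $m$ is within a constant of $m/s$. We then copy forever and finish by Observation~\ref{obs:linear}.

Otherwise, by taking powers, we get two closed paths at $p$ with trailing labels $g_0,g_1$ of equal length, where the second has duration greater by some $d\geq1$. We write the rest of $S'$ as a succession of cells. A cell consists of $R$ copied symbols, a fixed shortest string returning $\mathcal A$ to $p$, and one of $g_0g_0$, $g_0g_1$, $g_1g_1$. These are options $-1$, $0$, and $1$. The location of a cell and its contents before the option do not depend on earlier options.

Let $v_j$ be cell $j$ with option $0$, and let $n_j$ be the nominal time of its first position. Then $n_j\bmod d$ does not depend on the options. Let $\Delta_j$ be the constant function whose value is $k_{j+1}-k_j$ under option $0$; for large $R$ this lies in $\{2,\ldots,D-1\}$. Again option $e$ adds $e$ to the displacement, so every walk can be realized. Each cell contains $O(1)$ changed symbols. In particular, the leading head, which is always in the current cell or a later one, meets changes at rate $O(1/R)$.

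\medskip
In either case, consider an honest move and let $w=x[k_j..k_{j+1}-1]$, so that $|w|\geq R/2$. Let $w'$ be the string read by the leading head while the trailing head crosses $v_j$, and let $\ell$ be the loss during that time. Given $v_j$, the initial state, and $|w'|$, the bets of $G$ define a computable subprobability on the possible strings $w'$. Thus $K(w'\mid v_j)\leq\ell+O(\log|w|)$. The string $w$ is obtained from $w'$ by $O(|w|/R)$ substitutions and by adding or removing $O(1)$ symbols at the ends. These edits take $O(|w|(\log R)/R)$ bits to describe, so
\begin{equation}\label{eq:loss}
\ell\geq K(w\mid v_j)-O\Big(\frac{\log R}{R}\Big)|w|.
\end{equation}

\subsection{Completing the Construction}

Fix a sequence $\varepsilon_i\in(0,1)$ decreasing to $0$. For each $i\geq1$, choose the following parameters in order, with $R_i$ and $T_i$ increasing in $i$.
\begin{itemize}
\item $R_i$ is so large that the rates $O(1/R)$ and $O((\log R)/R)$ above are at most $\varepsilon_i$, and $D_i=5R_i^2$.
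\item $B_i\geq1$ bounds $K(w\mid y)$ for all $y$ and all $w$ with $|w|\leq dD_i$, and $\Lambda_i=2dD_iB_i/\varepsilon_i$.
\item $T_i\geq D_i$ is such that the positions of $x$ that are not $T_i$-safe for $(D_i,\Lambda_i,\varepsilon_i)$ have upper density below $\varepsilon_i/B_i$. It exists by Lemma~\ref{lem:steer}.
\end{itemize}
Stage $i$ of the construction is a succession of \emph{segments}. If the current position of the walk is $T_i$-safe, we take the course given by the next $T_i$ cells, extended arbitrarily, and realize a walk witnessing safety. If it is not, the segment is a single honest move.

Consider a safe segment that traverses $w\in\Gamma^s$. Its score is at least $-s$ and its honest moves score at most $B_is$, so it has at most $2B_is/\Lambda_i=\varepsilon_is/(dD_i)$ forged moves. These account for less than its whole displacement, so it contains an honest move. In Case 1, every segment therefore increases the lag and changes at most an $O(\varepsilon_i)$ fraction of the symbols it writes. Since losses are nonnegative, \eqref{eq:loss} shows that the loss on a safe segment is at least $K(w)-2\varepsilon_i|w|$. On an unsafe segment it is at least $0\geq K(w)-B_i$.

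Let $N_i$ be the value of $n_j$ at the start of stage $i$. By prolonging the initial copying and then each stage in turn, we arrange the following for every $i$.
\begin{itemize}
\item $N_{i+1}\geq2N_i$, and in Case 1 the lag at time $N_i$ is at least $3R_iT_i$.
\item For all $n\geq N_i$, we have $dT_i\leq\varepsilon_in$, at most $\varepsilon_in/B_i$ positions $k\leq n$ are unsafe for stage $i$, and $\kappa_{dT_i}(n)\geq(\dimFS(S)-\varepsilon_i)n\log|\Sigma|$.
\item Some $n\in[N_i,N_{i+1})$ has $\kappa_{dT_i}(n)\geq(\DimFS(S)-\varepsilon_i)n\log|\Sigma|$.
\end{itemize}
The conditions on $\kappa$ are attainable by Lemma~\ref{lem:factor}.

For $n\in[N_i,N_{i+1})$, let $E(n)=\varepsilon_in+\sum_{j<i}\varepsilon_jN_{j+1}$. Then $E(n)=o(n)$ and $E(n)\leq3\varepsilon_1n$. Factor $S[0..n-1]$ into the strings traversed by completed segments, together with $O(N_1+dT_i)$ single symbols at the two ends. The segment bounds give
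\[\ell_G(S',n)\geq\kappa_{dT_i}(n)-O(N_1+E(n)).\]
Hence $\lr_G(S')\geq\dimFS(S)$ and $\ur_G(S')\geq\DimFS(S)$, which implies~\eqref{eq:jam}.

Finally, the changes made during the stages number $O(E(n))$ below position $n$ in Case 1, and $O(1)$ per cell in Case 2. Thus $S'\in[S]$. Including the preparatory steps, we have $\diff_n(S,S')=O(1+\varepsilon_1n)$ for all $n$, with no changes during the initial copying. Taking $\varepsilon_1$ small and the initial copying long gives $\diff_n(S,S')\leq\theta n$ for all $n$. This proves Lemma~\ref{lem:jam}.

\section{A Family of Sequences with Tamper-Resistant Structure}\label{sec:seq}

We turn to gamblers with more heads, for which the analogue of Theorem~\ref{thm:two} fails.

\begin{theorem}\label{thm:many}
For every $h\geq4$ and $\varepsilon>0$, there are $\theta>0$ and $X\in\{0,1\}^\omega$ such that
\[\aDim h([X]_\theta)\leq\varepsilon\quad\text{and}\quad\odim{k+1}(X)\geq1-\frac{k}{2^{h-2}}-\varepsilon\quad\text{for all }k\in\N.\]
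\end{theorem}

Informally, $X$ cycles through $2^{h-2}$ modes. In each mode it mostly repeats the text seen by a head of one particular speed, and it announces the mode in every block.

Let $N=2^{h-2}$ and let $\eta\in(0,1/2)$ be rational. Choose $\gamma>0$ with $(1+\gamma)^N\leq1+\eta$, then an integer $\varphi\geq\max\{2N,1+4h/\eta\}$, and then an integer $P\geq4\varphi/(\eta\gamma)$. Put $c=P-\varphi$ and $\sigma=(c+1)/P<1$, and choose $m_0$ with $\sigma^{m_0}<1/3$. Lastly, choose an integer $F\geq\max\{N,2/(\eta\gamma)\}$ so large that the numbers
\[\sigma_j=\frac{c+j/F}{P}\qquad(0\leq j<N)\]
have pairwise distinct powers $\sigma_j^m$ for $1\leq m\leq m_0$. This is possible because the $\sigma_j$ are distinct and all tend to $c/P\in(0,1)$ as $F\to\infty$.

\emph{Block} $t$ consists of the positions in $[Pt,P(t+1))$. It belongs to \emph{epoch} $\lfloor\log_{1+\gamma}(t+1)\rfloor$, and its \emph{mode} $j(t)$ is this epoch number modulo $N$. Define
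\[a(t)=ct+j(t)\lfloor t/F\rfloor\leq(c+1)t.\]
A block $t\geq1$ is \emph{linked} if position $a(t-1)$ lies in a block of the same epoch as $t$.

Given $Z\in\{0,1\}^\omega$, we define $X$ as follows. The first $h-2$ positions of block $t$ are \emph{signal} positions and hold $j(t)$ in binary. If block $t$ is linked, then for $0\leq i<P-4\varphi$, position $Pt+4\varphi+i$ repeats the bit of $X$ at its \emph{parent}, position $a(t-1)+i$. Every other position $n$ is \emph{fresh}, with $X[n]=Z[n]$. In particular, offsets $\varphi,\ldots,4\varphi-1$ of every block are fresh. We take $Z$ uniformly at random and show that $X$ almost surely has the required properties.

\begin{observation}\label{obs:seq}
The construction has the following properties.
\begin{enumerate}
\item The parent of a position $n$ of mode $j$ lies in the same epoch, is at most $\sigma n$, and equals $\sigma_jn+O(1)$. No two positions have the same parent, and all sufficiently large positions have at most $m_0$ ancestors.
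\item The positions of each mode have upper density at most $(1+\eta)/N$.
\item The indices $t\leq T$ at which epochs begin sum to at most $2T/\gamma+O(\log T)$, and at most $\eta T+o(T)$ of the first $T$ blocks are unlinked.
\end{enumerate}
\end{observation}
\begin{proof}
The parents of a linked block $t$ lie between $a(t-1)$ and $(c+1)t=\sigma Pt$. Within an epoch, $a$ increases by at least $c>P-4\varphi$ per block. The positions of a late epoch are within a factor $3$ of each other. These facts and the formula for $a$ give the first claim. For the second, group each epoch of the given mode with the $N-1$ epochs before it, and note that their lengths agree up to a factor $(1+\gamma)^N$ and rounding. The sum in the third claim is geometric. In an epoch beginning at block $t_0$, block $t$ is linked once $c(t-1)\geq Pt_0$, so at most $\varphi t_0/c+2$ of its blocks are unlinked. Finally, $2\varphi/(c\gamma)\leq\eta$.
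\end{proof}

\section{Upper Bound for Adaptive Predimensions under Tampering}\label{sec:ub}

\begin{lemma}\label{lem:ub}
Let $\theta=\eta/(hP)$. Almost surely,
\[\aDim h([X]_\theta)\leq5h\eta\log\frac1\eta+\log\frac1{1-\eta}.\]
\end{lemma}

Let $r=h-3$. Our gambler $G$ has trailing heads $A,B,C_1,\ldots,C_r$. Each $C_i$ stays between $A$ and $B$ and moves toward one of them, as directed by one bit of the mode. The gambler cannot tell when it has arrived, but it can avoid overshooting, and that is enough.

\emph{Round} $t$ is the period in which the leading head reads block $t$. At its start, the trailing heads will be at positions
\begin{equation}\label{eq:inv}
A=ct+\sum_{i=1}^r2^iz_i,\qquad B=A+\lfloor t/F\rfloor,\qquad C_i=A+z_i,
\end{equation}
for integers $z_i$ with $0\leq z_i\leq\lfloor t/F\rfloor$. The $z_i$ are initially $0$ and are not stored in the state.

In the first $P-2\varphi$ steps of the round, every trailing head advances at every step. We call the positions it passes its \emph{window}, and $G$ stores the strings read in the windows. It also stores the mode $\sum_{i=0}^r2^ib_i$ announced by the possibly altered signal bits $b_0,\ldots,b_r$. Keeping $t\bmod F$ in its state, it knows $\chi=\lfloor(t+1)/F\rfloor-\lfloor t/F\rfloor$. For $1\leq i\leq r$, it determines the change in $z_i$ as follows.
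\begin{itemize}
\item If $b_i=0$, then $z_i$ decreases by $1$ if $C_i$ and $A$ read different strings, and is otherwise unchanged.
\item If $b_i=1$, then $z_i$ increases by $\chi+1$ if $C_i$ and $B$ read different strings, and otherwise by $\chi$.
\end{itemize}
Heads that read different strings are at different positions, so the bounds on $z_i$ are preserved \emph{on every input}. Each change lies in $\{-1,0,1,2\}$, and $\sum_{i=1}^r2^i=N-2$. To maintain~\eqref{eq:inv}, each trailing head must therefore advance during the round by a known amount in $[c-2N,c+2N]\subseteq[P-2\varphi,P]$. It makes the remaining moves in the last $2\varphi$ steps.

In the next round, $G$ bets uniformly on the first $4\varphi$ bits. It predicts that the other $P-4\varphi$ bits repeat the beginning of the stored window of $A$, if $b_0=0$, or of $B$, if $b_0=1$. It bets $1-\eta$ on each predicted bit. All of this requires finitely many states.

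Write the true mode as $j(t)=\sum_{i=0}^r2^ij_i(t)$. The \emph{target} of $C_i$ in round $t$ is $A$ if $j_i(t)=0$ and $B$ otherwise. If every $C_i$ is at its target, then $z_i=j_i(t)\lfloor t/F\rfloor$ for all $i\geq1$. By~\eqref{eq:inv}, the head selected by $j_0(t)$ is then exactly at $a(t)$, whatever happened earlier.

Call round $t$ \emph{$i$-misleading} if $C_i$ is not at its target but the unaltered sequence $X$ has the same string in both of their windows. The adversary influences the head positions, so we must bound such rounds for all possible movements at once.

\begin{lemma}\label{lem:mislead}
Almost surely, for all sufficiently large $T$, on every input and for every $i$, fewer than $\eta T$ of the first $T$ rounds are $i$-misleading.
\end{lemma}
\begin{proof}
The windows in the first $T$ rounds are determined by the changes in the $z_i$, for which there are at most $4^{rT}$ possibilities. Fix one. Fix also $i$, one of the heads $A,B$, and a set of at least $\eta T/2$ rounds in which $C_i$ is not at the position of that head. The same one of the two heads is in front in all these rounds, and its windows are disjoint. Each window misses only $2\varphi$ residues modulo $P$, so it contains at least $\varphi$ fresh positions. For the windows to agree, each of these fresh bits must equal a specified earlier bit of $X$. Revealing $X$ from left to right shows that this has probability at most $2^{-\varphi\eta T/2}\leq2^{-2hT}$. The union bound over all choices gives $4^{rT}\cdot2r\cdot2^T\cdot2^{-2hT}=2r\,2^{-5T}$, and the Borel--Cantelli lemma applies.
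\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ub}]
Assume the conclusion of Lemma~\ref{lem:mislead}, and run $G$ on any $X'\in[X]_\theta$ for $T$ rounds. Call a round \emph{spoiled} if its block or one of its windows contains an altered bit. Each altered bit spoils at most $h$ rounds, so at most $\eta T+o(T)$ rounds are spoiled.

Let $e_i(t)\leq t/F$ be the distance from $C_i$ to its target at the start of round $t$, and suppose that $t$ and $t+1$ are in the same epoch. If round $t$ is unspoiled, then $e_i$ does not increase, and it decreases by $1$ unless $e_i(t)=0$ or the round is $i$-misleading. If the round is spoiled, then $e_i$ increases by at most $2$. By Observation~\ref{obs:seq}, the increases at changes of epoch total at most $2T/(\gamma F)+o(T)\leq\eta T+o(T)$. The total increase is thus at most $3\eta T+o(T)$, and this also bounds the number of decreases. Adding the spoiled rounds, the misleading rounds, and the $O(\log T)$ last rounds of epochs, we find that $e_i(t)>0$ in at most $5\eta T+o(T)$ rounds.

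All predictions in block $t+1$ are correct if that block is linked, rounds $t$ and $t+1$ are unspoiled, and every $e_i(t)$ is $0$. This excludes at most $(5r+3)\eta T+o(T)$ blocks. The uniform bets occupy a fraction $4\varphi/P\leq\eta$ of the positions. So, outside a set of positions of upper density at most $5h\eta$, the loss per bit is $\log(1/(1-\eta))$. It is never more than $\log(1/\eta)$.
\end{proof}

\section{Lower Bound for Oblivious Predimensions}\label{sec:lb}

Each oblivious head is useful in at most one mode, which gives the following bound. As in~\cite{CGLL,HLLL}, we work on intervals short enough that heads of the wrong speeds miss all the relevant bits.

\begin{lemma}\label{lem:lb}
Almost surely, $\odim{k+1}(X)\geq1-k/N-2\eta$ for all $k\in\N$.
\end{lemma}
\begin{proof}
We may assume $k\leq N$. There are countably many gamblers, so it suffices to treat one oblivious gambler $G$ with $k$ trailing heads. Call mode $j$ \emph{covered} if some trailing head has speed $\sigma_j^m$ with $1\leq m\leq m_0$. By the choice of $F$, at most $k$ modes are covered.

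Following parents from any position leads to its \emph{root}, which is a fresh or signal position. Call a position \emph{hidden} if its root is fresh and its mode is not covered. By Observation~\ref{obs:seq}, the $m$th ancestor map is injective and sends positions below $n$ to positions below $\sigma^mn$. The number of positions below $n$ with signal roots is therefore at most
\[\sum_{m=0}^{m_0}\frac{(h-2)\sigma^mn}{P}+O(1)\leq\frac{(h-2)n}{\varphi-1}+O(1)\leq\eta n+O(1).\]
Hence the hidden positions have lower density at least $1-k(1+\eta)/N-\eta\geq1-k/N-2\eta$.

Let $I_t=[t^2,(t+1)^2)$, let $H_t$ be the number of hidden positions in $I_t$, and let $U_t$ be the set of positions that trailing heads visit at times in $I_t$. We claim that for large $t$, a hidden position $n\in I_t$ shares its root with no other position of $I_t\cup U_t$. Since parents are not shared, any such position would be a descendant or an ancestor of $n$. Descendants are at least $n/\sigma>(t+1)^2$. If $n$ has mode $j$, its ancestors are at $\sigma_j^mt^2+O(t)$ with $1\leq m\leq m_0$. Every position of $I_t\cup U_t$ is $st^2+O(t)$, where $s$ is $1$ or the speed of a trailing head. As $j$ is not covered, the claim follows.

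Condition on all bits of $Z$ other than those at the roots of the hidden positions of $I_t$. Then $X$ is fixed on $I_t\cup U_t$ except for $H_t$ independent uniform bits in $I_t$. For each memory value $q$, let $\ell_q(w)$ be the loss of $G$ on $I_t$ if it enters with memory $q$ and $I_t$ contains $w$. We have $\sum_w2^{-\ell_q(w)}=1$, so the conditional expectation of $2^{-\ell_q}$ is at most $2^{-H_t}$. By Markov's inequality and a union bound over $q$, the actual loss on $I_t$ is below $H_t-2\log t$ with probability at most $|Q|/t^2$. Almost surely this happens only finitely often. Summing over $t$ shows that $\lr_G(X)$ is at least the lower density of the hidden positions.
\end{proof}

Taking $\eta$ small in Lemmas~\ref{lem:ub} and~\ref{lem:lb} proves Theorem~\ref{thm:many}.

\section{Conclusion}\label{sec:conc}

The oblivious two-head predimensions are exactly what remains of the adaptive ones under density-zero tampering, whereas for $h\geq4$, matching an adaptive $h$-head gambler can require exponentially many oblivious heads even under tampering. Several questions remain. First, does Theorem~\ref{thm:two} extend to three heads? Our counter needs three trailing heads, and our steering argument handles only one. Second, can an adaptive gambler that withstands tampering beat all oblivious gamblers, regardless of their number of heads? We conjecture that it cannot, so that $\inf_h\adim h([S])=\inf_h\odim h(S)$ for every $S$. Third, does every class $[S]$ contain a sequence $S'$ with $\adim2(S')=\odim2(S')$? We have proved this only for the strong predimensions. Finally, our attack is tailored to the gambler. What advantage can two adaptive heads retain when the errors are instead independent and random?

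\end{document}
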